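\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Counterfactual Inference under Arbitrary Policies\\ in Censored Duration Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distribution of a right-censored duration after a policy changes the law of $d$ covariates. Su (2019) proved a root-$n$ functional central limit theorem when the new covariates have a density and all components of the model have more than $3d/2$ derivatives. We build a product-limit estimator from ridge regressions on the risk sets. Jointly with the Kaplan--Meier estimator, it admits a Gaussian approximation that is uniform over all counterfactual covariate laws on the support of the data, including laws with atoms or singular parts. Only the hazard has to be smooth, to any Sobolev order above $d/2$ in the covariates. The normalizing rate is minimax up to constants for every sample size, covariate law, censoring law and policy. Su's limit is a special case, and a bootstrap gives confidence bands without knowledge of the rate.

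\medskip\noindent
\textit{Keywords}: Counterfactual distribution, Random censoring, Product-limit estimator, Irregular identification, Minimax rate

\medskip\noindent
\textit{JEL Classification}: C14, C24, C41
\end{abstract}

\section{Introduction}
Many reforms take the form of a ceiling, a floor or a flat rate. A government may cap the ratio of unemployment benefits to previous earnings and ask in advance how unemployment spells would respond. Counterfactual distribution methods (Rothe, 2010; Chernozhukov, Fern\'andez-Val and Melly, 2013) address questions of this kind, and Su (2019) adapted them to censored spells. That theory requires the post-reform covariates to have a smooth density. A cap puts positive mass on a hyperplane and is therefore excluded.

Our objective is a limit theory that covers every such policy. We work in Su's model,
\begin{equation}\label{model}
T=\varphi(X,\varepsilon),\qquad T^*=\varphi(X^*,\varepsilon),\qquad Y=T\wedge C,\qquad \delta=\Ind{T\le C}.
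\end{equation}
Here $T\ge0$ is a duration, $C$ is a censoring time, $\varepsilon$ is heterogeneity of any dimension, and $\varphi$ is unknown. The policy replaces the covariates $X\in\R^d$ by $X^*$. Theorem 1 of Su (2019) estimates the distribution function $F_{T^*}$ by averaging a version of Beran's (1981) estimator, estimates $F_T$ as in Kaplan and Meier (1958), and shows that the pair converges weakly at rate $\sqrt n$. The densities of $X$ and $X^*$ and the conditional laws of $T$ and $C$ must all have $r>3d/2$ derivatives. The support of $X^*$ must be interior to that of $X$, with the density of $X$ and the probability of remaining at risk bounded away from zero.

We propose a different first stage. At each failure time we regress the failure indicators on the covariates of the individuals at risk, by kernel ridge regression with a fixed penalty, and we multiply the fitted survival factors. We assume that the hazard has Sobolev smoothness $s>d/2$ in the covariates. The covariates need not have densities. No smoothness is imposed on censoring, or on the hazard as a function of time.

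Theorem~\ref{T1} shows that the estimation error, divided by an explicit number $r_n$, is approximated by a Gaussian process, jointly with the Kaplan--Meier process. The approximation is uniform over all policies that stay in the support of the data. Under Su's assumptions it yields Su's limit. Theorem~\ref{T2} shows that $r_n$ is the minimax risk in the uniform norm, up to constants that do not depend on the sample size, the covariate law, the censoring law or the policy. Thus a single first stage is rate optimal for all policies. For a cap and a regular design, $r_n\asymp n^{-1/2+1/(4s)}$, so no estimator attains the root-$n$ rate over the model.

The paper connects two literatures. For censored outcomes, efficient inference on counterfactual survival is available through doubly robust methods (Westling et al., 2024; Morenz, Wolock and Carone, 2024; Martin, D\'iaz and Santacatterina, 2026) and kernel balancing (Pham et al., 2023). Doubly robust conditions are not nested with ours, since they trade accuracy of the hazard against accuracy of the weights. These results, however, concern pathwise differentiable parameters, which rules out singular policies. For uncensored regression, the closest work is Mou et al.\ (2023). They obtain instance-optimal risk bounds for a linear functional without overlap, and our $r_n$ is the analogue of their variance functional. Tuo and Zou (2024) prove asymptotic normality for linear functionals of Sobolev ridge regression. Chen and Gao (2026) give minimax rates and normal limits for linear and nonlinear integrals over submanifolds. The order of our penalty goes back to Speckman (1979); see also Hirshberg, Maleki and Zubizarreta (2019). We know of no earlier functional limit theorem for censored durations under an arbitrary counterfactual covariate law.

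The linear theory does not apply directly, because a product-limit estimator is nonlinear and its error feeds back over time. Bounding the remainder by the squared first-stage error fails: even for a regular design, that square is not $o(n^{-1/2})$ when $s\le d$. We instead show that the product-limit recursion is stable in the norm that defines $r_n$. This rests on two inequalities for products of regularized kernels (Lemma~\ref{L1}). Several ingredients are borrowed. Least squares on risk sets is due to Aalen (1980), and our error identity is the Duhamel equation (Gill and Johansen, 1990). That a Sobolev kernel dominates a multiple of its square is the defining property of the reproducing kernel Hilbert algebras of Giannakis and Montgomery (2024), which build on Das and Giannakis (2019). Lemma~\ref{L2} uses the matrix Laplace method of Tropp (2012).

We write $\nu(f)=\int f\dd\nu$, and $f\cdot\nu$ for the measure with density $f$ relative to $\nu$. Weak convergence, denoted by $\Rightarrow$, and the bounded Lipschitz distance $d_{\mathrm{BL}}$ refer to the uniform norm and use outer expectations. Suprema over time are taken on a fixed interval $[0,\zeta]$.

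Section~\ref{S2} introduces the estimator, Section~\ref{S3} contains the theory, Section~\ref{S4} computes the rate in examples, and Section~\ref{S5} concludes. Proofs are in the Appendix.

\section{Model and estimation}\label{S2}
\subsection{Setup and objects of interest}
A \emph{policy} is a specification of $X^*$ jointly with the other variables in \eqref{model}. Let $Q$ be the law of $X^*$. The leading cases are $X^*=\pi(X)$ for a measurable map $\pi$, and covariates drawn independently from another population. We want to learn $F_{T^*}$ on $[0,\zeta]$, together with the distribution and cumulative hazard policy effects
\[
\triangle_F=F_{T^*}-F_T,\qquad \triangle_\Lambda=-\log(1-F_{T^*})+\log(1-F_T).
\]
Throughout, $F_{T|X}(t|x)=\Prob(\varphi(x,\varepsilon)\le t)$. This version of the conditional distribution is defined at every $x$, which matters when $Q$ is singular. If $Q$ is dominated by the law of $X$, any version will do.

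\subsection{Nonparametric identification and estimation}
\noindent\textbf{Assumption D} (Data)
\begin{enumerate}[label=D\arabic*,nosep]
\item The vectors $(T_i,C_i,X_i,X_i^*)$, $i\le n$, are i.i.d., and $Z_i=(Y_i,\delta_i,X_i,X_i^*)$ is observed.
\item $X^*$ is independent of $(T,C)$ given $X$.
\end{enumerate}
\medskip
\noindent\textbf{Assumption I} (Identification)
\begin{enumerate}[label=I\arabic*,nosep]
\item $T$ is independent of $C$ given $X$.
\item $\varepsilon$ is independent of $X$, and it is independent of $X^*$.
\item $X^*$ takes values in a known compact set $J\subset\R^d$.
\item $T$ is independent of $C$, $F_T$ is continuous, and $\Prob(Y>\zeta)>0$.
\end{enumerate}
\medskip
Assumption D2 holds in both leading cases. Assumption I4 serves only to justify the Kaplan--Meier estimator $\hat F_T$. By I2,
\[
F_{T^*}(t)=\int F_{T|X}(t|x)\,Q(\mathrm dx).
\]
The smoothness and support conditions of Section~\ref{S3} identify the integrand on the support of $Q$.

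Let $K$ be a positive definite kernel on $J$, with reproducing kernel Hilbert space $\Hs$ and norm $\|\cdot\|$. For each $i$ with $\delta_i=1$ and $X_i\in J$, put
\[
\hat f_i=\mathop{\mathrm{argmin}}_{f\in\Hs}\ \sum_{j:\,X_j\in J,\;Y_j\ge Y_i}\eta_j\bigl(\Ind{j=i}-f(X_j)\bigr)^2+\|f\|^2 .
\]
The estimator is
\begin{equation}\label{est}
\hat F_{T|X}(t|x)=1-\prod_{i:\,X_i\in J,\;Y_i\le t,\;\delta_i=1}\bigl(1-\hat f_i(x)\bigr),\qquad
\hat F_{T^*}(t)=\frac{\sum_i\eta_i\hat F_{T|X}(t|X_i^*)}{\sum_i\eta_i},
\end{equation}
with \emph{unit weights} $\eta_i=1$. Each $\hat f_i$ is found by solving one linear system. There is no bandwidth, trimming or sample splitting, and the first stage does not depend on $Q$.\footnote{The estimator need not be monotone or lie in $[0,1]$. Taking its running maximum and clipping to $[0,1]$ does not increase its uniform error.}

By \emph{bootstrap weights} we mean i.i.d.\ $\eta_i$, independent of the data and equal to $0$ or $2$ with probability $1/2$ each. With these weights, $\hat F_T$ is the Kaplan--Meier estimator of the observations with $\eta_i=2$. Weights are unit weights unless stated otherwise.

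\section{Asymptotic theory}\label{S3}
\subsection{Representations}
We first record the classical expansion of $\hat F_T$. Let $\Lambda_T=-\log(1-F_T)$ and
\[
\xi(t,Z)=\bigl(1-F_T(t)\bigr)\int_0^t\frac{\mathrm d\Ind{Y\le u,\delta=1}-\Ind{Y\ge u}\dd\Lambda_T(u)}{\Prob(Y\ge u)} .
\]
\begin{Pro}\label{P1}
Under D1 and I4, with unit or bootstrap weights,
\[
\sup_t\Bigl|\hat F_T(t)-F_T(t)-\frac1n\sum_i\eta_i\xi(t,Z_i)\Bigr|=o_p(n^{-1/2}).
\]
\end{Pro}

The counterfactual estimator requires the following conditions.

\medskip
\noindent\textbf{Assumption K} (Kernel). For some real $s>d/2$, the space $\Hs$ consists of the restrictions to $J$ of the Sobolev space $H^s(\R^d)$, and its norm is equivalent to the quotient norm.

\medskip
\noindent\textbf{Assumption SM} (Smoothness). For $x\in J$ and $t\le\zeta$,
\[
S_t(x):=1-F_{T|X}(t|x)=\exp\Bigl(-\int_0^t\lambda_u(x)\dd u\Bigr),
\]
where $u\mapsto\lambda_u\in\Hs$ is measurable, $\lambda_u\ge0$, and $\int_0^\zeta\|\lambda_u\|\dd u\le L<\infty$.

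\medskip
\noindent\textbf{Assumption SP} (Support). The support of $Q$ is contained in that of the measure $\Prob(X\in\cdot\cap J)$, and $\Prob(C\ge\zeta|X)>0$ almost surely on $\{X\in J\}$.

\medskip
Any positive multiple of a Mat\'ern kernel of order $s-d/2$ satisfies Assumption K. Assumption SP is qualitative: it involves no density ratio and no uniform lower bound.

Let $\mu=\Prob(X\in\cdot\cap J,\ C\ge\zeta)$. The rate associated with the policy is
\begin{equation}\label{rate}
r_n=\sup\bigl\{Q(f):\ f\in\Hs,\ \|f\|^2+n\mu(f^2)\le1\bigr\}.
\end{equation}
Constant functions show that $r_n^2\ge(\|1\|^2+n)^{-1}$. Moreover,
\begin{equation}\label{limit}
nr_n^2=\sup_{f\ne0}\frac{Q(f)^2}{\|f\|^2/n+\mu(f^2)}\ \uparrow\ \int\Bigl(\frac{\mathrm dQ}{\mathrm d\mu}\Bigr)^2\mathrm d\mu ,
\end{equation}
where the limit is infinite if $Q$ is not dominated by $\mu$. This follows from the Riesz representation theorem, because $\Hs$ is dense in $C(J)$.

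Write $k_x=K(\cdot,x)$. Elements of $\Hs$ are set to zero outside $J$, and $k_x=0$ for $x\notin J$. For a finite signed measure $\nu$ on $J$, let
\[
k_\nu=\int k_x\,\nu(\mathrm dx),\qquad \Gamma_\nu=\int k_x\otimes k_x\,\nu(\mathrm dx).
\]
With $P_u=\Prob(X\in\cdot\cap J,\ Y\ge u)$, define operators $\gamma_u$ on $\Hs$ by $\gamma_uf=(I+n\Gamma_{P_u})^{-1}k_{f\cdot Q}$. Finally, let $M(u)=\Ind{Y\le u,\delta=1}-\int_0^{Y\wedge u}\lambda_v(X)\dd v$ and
\[
\psi_n(t,Z)=\frac{F_{T|X}(t|X^*)-F_{T^*}(t)}{n}+\int_0^t(\gamma_uS_t)(X)\dd M(u).
\]

\begin{Pro}\label{P2}
Suppose that D, I1--I3, K and SM hold.
\begin{enumerate}[label=(\roman*)]
\item For all $n$, $\E\sup_t|\hat F_{T^*}(t)-F_{T^*}(t)|\le c\,r_n$, where $c$ depends only on $(J,s,K,L)$.
\item Let the law of $(T,C,X)$ be fixed, let the policy vary with $n$, and suppose that SP holds. Then $r_n\to0$ and, with unit or bootstrap weights,
\[
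\sup_t\Bigl|\hat F_{T^*}(t)-F_{T^*}(t)-\sum_i\eta_i\psi_n(t,Z_i)\Bigr|=o_p(r_n).
\]
If $s>d$, this part holds without D2.
\end{enumerate}
\end{Pro}

The function $\psi_n$ has mean zero. Its second term is a regularized form of the inverse-weighted martingale in Su's representation, and it remains defined when $Q$ has no density.

\subsection{Asymptotic properties}
Put
\[
\mathbb F_n=\Bigl(r_n^{-1}(\hat F_{T^*}-F_{T^*}),\ \sqrt n(\hat F_T-F_T)\Bigr)^\top,\qquad
\Psi_n=\bigl(\psi_n/r_n,\ \xi/\sqrt n\bigr)^\top .
\]
We call the design \emph{regular} if $J$ is a rectangle with nonempty interior, $X$ has a density on $J$ that is bounded above and away from zero, and $\Prob(C\ge\zeta|X)$ is bounded away from zero on $\{X\in J\}$. Regularity places no restriction on the policy.

\begin{Thm}\label{T1}
Suppose that D, I, K, SM and SP hold, where D2 may be omitted if $s>d$. Let the law of $(T,C,X)$ be fixed, and let the policy vary arbitrarily with $n$.
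\begin{enumerate}[label=(\roman*)]
\item The centered Gaussian processes $\mathbb G_n$ with covariance functions $n\E[\Psi_n(t,Z)\Psi_n(t',Z)^\top]$ have continuous versions that form a tight sequence in $C[0,\zeta]^2$, and
\[
d_{\mathrm{BL}}(\mathbb F_n,\mathbb G_n)\to0 .
\]
\item If D2 holds and the design is regular, then $\Var\mathbb G_{n,1}(t)\ge c\int_0^t\min_{x\in J}\lambda_u(x)\dd u$, with $c>0$ independent of $n$, $t$ and the policy.
\item Suppose that the policy is fixed and that $Q$ has a density $w$ relative to the law of $X$ with $\E[w(X)^2/\Prob(C\ge\zeta|X);\,X\in J]<\infty$. Then $\sqrt n(\hat F_{T^*}-F_{T^*},\hat F_T-F_T)^\top\Rightarrow\mathbb F$, a centered Gaussian process with the covariance function of $(\psi,\xi)^\top$, where
\[
\psi(t,Z)=F_{T|X}(t|X^*)-F_{T^*}(t)+w(X)S_t(X)\int_0^t\frac{\mathrm dM(u)}{\Prob(Y\ge u|X)} .
\]
\end{enumerate}
\end{Thm}

Since the sequence of policies is arbitrary, part (i) is uniform over policies. Part (ii) shows that, for a regular design and a positive hazard, no policy makes the approximation degenerate.

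The limit in part (iii) is that of Su's Theorem 1, and the hypotheses of that theorem imply ours. To see this, take $J$ to be the support of $X^*$, $\zeta=\zeta^*$ and $s=r>3d/2$, so that D2 is not needed. Su's SM2, SM3 and SP3 bound the hazard and its first $r$ covariate derivatives near $J$, which gives our SM. Su's SP1--SP3 and SM5 give our SP and the moment condition on $w$. Our Assumption I follows from Su's Assumption I, SP1, SP3 and the maintained continuity of $T$.

The next result shows that the normalization cannot be improved. It needs no support condition.

\begin{Thm}\label{T2}
Suppose that K holds and let $L>0$. Fix any law of $(X,X^*,C)$ with $X^*\in J$ and $X^*$ independent of $C$ given $X$. Let $\mathcal P_L$ be the set of models \eqref{model} that have this marginal law and satisfy D, I1--I3 and SM. There are constants $c_1,c_2>0$, depending only on $(J,s,K,L)$, such that for every $n\ge1$,
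\[
c_1r_n\le\inf_{\tilde F}\sup_{\mathcal P_L}\E\bigl|\tilde F-F_{T^*}(\zeta)\bigr|
\le\sup_{\mathcal P_L}\E\sup_t\bigl|\hat F_{T^*}(t)-F_{T^*}(t)\bigr|\le c_2r_n .
\]
The infimum is over all estimators, including those that know the law of $(X,X^*,C)$.
\end{Thm}

By \eqref{limit}, the root-$n$ rate is attainable over $\mathcal P_L$ if and only if $Q$ has a density in $L^2(\mu)$. Under SP this is exactly the condition in Theorem~\ref{T1}(iii).

We turn to inference. Let $g(y)=y$ or $g(y)=-\log(1-y)$, let $\omega\in\{0,1\}$, and put $\theta=g(F_{T^*})-\omega g(F_T)$. This covers $F_{T^*}$, its cumulative hazard, $\triangle_F$ and $\triangle_\Lambda$. Let $\hat\theta$ and $\hat\theta^b$ be the plug-in estimators with unit and bootstrap weights, set to zero when undefined. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_t|\hat\theta^b-\hat\theta|$ given the data, and define
\[
\mathbb G_n^\theta=g'(F_{T^*})\,\mathbb G_{n,1}-\frac{\omega\,g'(F_T)}{\sqrt n\,r_n}\,\mathbb G_{n,2}.
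\]

\begin{Cor}\label{C1}
Under the assumptions of Theorem~\ref{T1}(i), $d_{\mathrm{BL}}\bigl((\hat\theta-\theta)/r_n,\mathbb G_n^\theta\bigr)\to0$. If also $\liminf_n\sup_t\Var\mathbb G_n^\theta(t)>0$, then for $\alpha\in(0,1)$,
\[
\Prob\bigl(|\hat\theta(t)-\theta(t)|\le\hat c_\alpha\text{ for all }t\le\zeta\bigr)\to1-\alpha .
\]
\end{Cor}

Suppose that D2 holds, the design is regular and $\int_0^\zeta\min_J\lambda_u\dd u>0$. By Theorem~\ref{T1}(ii), the bands for $F_{T^*}$ and its cumulative hazard are then asymptotically exact uniformly over policies. The variance condition also holds for $\triangle_F$ and $\triangle_\Lambda$ whenever $\sqrt n\,r_n\to\infty$. Computing the bands does not require $r_n$.

\section{Examples}\label{S4}
For a regular design, the rate depends only on how concentrated $Q$ is. Let $\mathcal C_m$ be the partition of $J$ into $m^d$ congruent rectangles obtained by cutting each side into $m$ equal parts.

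\begin{Pro}\label{P3}
Suppose that K holds and the design is regular, and let $m=\lceil n^{1/(2s)}\rceil$. Uniformly in $n$, in probability measures $Q$ on $J$, and in integers $p\ge1$,
\[
r_n^2\asymp\frac{m^d}{n}\sum_{E\in\mathcal C_m}Q(E)^2\qquad\text{and}\qquad r_{pn}^2\le c\,p^{d/(2s)-1}r_n^2 .
\]
\end{Pro}

If, for every $m$, the law $Q$ is carried by $O(m^{d_0})$ cells of mass $O(m^{-d_0})$ each, the sum has order $m^{-d_0}$. Then $r_n\asymp n^{-1/2+(d-d_0)/(4s)}$, whether or not $d_0$ is an integer. When $X\in J$ almost surely, we obtain the following rates.

\begin{center}
\begin{tabular}{ll}
\hline
Policy & Order of $r_n$\\
\hline
$X^*$ has any square-integrable density & $n^{-1/2}$\\
One covariate is capped at an interior value & $n^{-1/2+1/(4s)}$\\
$j$ covariates are set to constants & $n^{-1/2+j/(4s)}$\\
$X^*$ has an atom & $n^{-1/2+d/(4s)}$\\
\hline
\end{tabular}
\end{center}

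Su's theorem covers part of the first row. The estimator \eqref{est} and its bootstrap are the same in all four.

\section{Conclusion}\label{S5}
A product of ridge regressions on the risk sets gives a Gaussian approximation and the minimax rate for a counterfactual duration distribution, whatever the policy. Only the dependence of the hazard on the covariates has to be smooth.

Some questions remain. Optimality is proved over Sobolev balls of a given order. Smaller H\"older balls permit faster rates for singular policies in uncensored regression (Chen and Gao, 2026), and we do not adapt to them. The Gaussian approximation is uniform over policies for each fixed hazard, but it is not claimed to be uniform over $\mathcal P_L$. Finite-sample coverage has yet to be studied by simulation.

\appendix
\numberwithin{equation}{section}
\section{Technical Proofs}
The letter $c$ denotes positive constants that never depend on $n$ or on the policy. In the proofs of Proposition~\ref{P2}(i) and Theorem~\ref{T2}, they depend only on $(J,s,K,L)$. Let $\kappa^2=\sup_JK(x,x)$ and $\ell(u)=\|\lambda_u\|$.

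\emph{Population quantities.} Let
\[
B=(I+n\Gamma_\mu)^{-1},\qquad K_n(x,y)=\ip{k_x}{Bk_y},\qquad |\nu|_n^2=\ip{k_\nu}{Bk_\nu}=\iint K_n\dd\nu\dd\nu .
\]
Then $r_n=|Q|_n$, and $K_n$ is the reproducing kernel of $\Hs$ under the squared norm $\|f\|^2+n\mu(f^2)$. By Lemma~\ref{L1}, multiplication is continuous on $\Hs$. Hence
\begin{equation}\label{S}
\|S_t\|+\|1/S_t\|\le c,\qquad S_t=1-\int_0^tS_v\lambda_v\dd v,\qquad\|S_v\lambda_v\|\le c\,\ell(v).
\end{equation}
By I1, $P_u\ge e^{-\kappa L}\mu$ for $u\le\zeta$, so $(I+n\Gamma_{P_u})^{-1}\le cB$. With Lemma~\ref{L1}(i), this gives
\begin{equation}\label{gam}
nP_u\bigl((\gamma_uf)^2\bigr)\le c\|f\|^2r_n^2,\qquad |(\gamma_uf)(x)|\le cK_n(x,x)^{1/2}\|f\|\,r_n .
\end{equation}

\emph{Sample quantities.} For either type of weights, let
\begin{gather*}
N_i(u)=\eta_i\Ind{X_i\in J,Y_i\le u,\delta_i=1},\qquad R_i(u)=\eta_i\Ind{X_i\in J,Y_i\ge u},\\
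M_i(t)=N_i(t)-\int_0^tR_i(u)\lambda_u(X_i)\dd u .
\end{gather*}
Let $\mathcal F_t$ be generated by all $(\eta_i,X_i,C_i)$, by all $X_i^*$ if D2 holds, and by the indicators $\Ind{T_i\le u}$, $u\le t$. On $[0,\zeta]$ the $N_i$ almost surely have no common jumps, and the $M_i$ are orthogonal martingales with
\begin{equation}\label{qv}
\mathrm d\langle M_i\rangle(u)=\eta_iR_i(u)\lambda_u(X_i)\dd u\le2\kappa\,\ell(u)R_i(u)\dd u .
\end{equation}
Define the predictable quantities
\[
\Sigma_u=\sum_iR_i(u)\,k_{X_i}\otimes k_{X_i},\qquad A_u=(I+\Sigma_u)^{-1},\qquad a_i(u)=A_uk_{X_i},
\]
and put $b=\int_0^\zeta\|A_u^{1/2}\lambda_u\|\dd u\le L$. Then $\hat f_i=\eta_ia_i(Y_i)$, $\E\Sigma_u=n\Gamma_{P_u}$, and
\begin{equation}\label{ASA}
\sum_iR_i(u)\,a_i(u)\otimes a_i(u)=A_u\Sigma_uA_u\le A_u\le I .
\end{equation}
Let $\hat S_t=1-\hat F_{T|X}(t|\cdot)$ and $W_t=\hat S_t/S_t\in\Hs$. The product rule gives $\mathrm dW_u=-W_{u-}\{\sum_ia_i(u)\dd N_i(u)-\lambda_u\dd u\}$. Since $\sum_ia_i(u)R_i(u)\lambda_u(X_i)=A_u\Sigma_u\lambda_u=\lambda_u-A_u\lambda_u$, we obtain
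\begin{equation}\label{duh}
1-W_t=\sum_i\int_0^tW_{u-}\,a_i(u)\dd M_i(u)-\int_0^tW_{u-}\,(A_u\lambda_u)\dd u .
\end{equation}
All integrals against $M_i$ are pathwise Stieltjes integrals.

\emph{Reduction under SP.} Under SP, the support $J_0$ of $\mu$ contains the support of $Q$ and, almost surely, every $X_i\in J$. The closed span of $\{k_x:x\in J_0\}$ is invariant under the operators $\Gamma_\mu$, $\Gamma_{P_u}$ and $\Sigma_u$, and it is isometric to the space of the restricted kernel. Restricting $K$ to $J_0$ therefore leaves $\hat F_{T^*}$, $r_n$ and $\psi_n$ unchanged, and it preserves K and SM. Whenever SP holds, we assume $J=J_0$. Then $\Gamma_\mu$ is injective, so $B^{1/2}\to0$ strongly as $n\to\infty$.

\subsection{Proof of Proposition~\ref{P1}}
For unit weights this is the expansion of Lo and Singh (1986). Without continuity of $C$, it follows from Hadamard differentiability of the Kaplan--Meier map (van der Vaart and Wellner, 1996, Example 3.9.31). For bootstrap weights, apply it conditionally on the weights to the i.i.d.\ subsample $\{i:\eta_i=2\}$, whose size divided by $n$ tends to $1/2$.\qed

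\subsection{Proof of Proposition~\ref{P2}}
Assume D2 until Step 4. Let $\Xi$ be as in Lemma~\ref{L2}.

\emph{Step 1: decomposition.} Let $Q_n$ put mass $\eta_i/n$ at each $X_i^*$, and let $\bar\eta=Q_n(1)$. Put
\[
\nu_u=W_{u-}\cdot Q_n,\qquad\beta_uf=A_uk_{f\cdot\nu_u},\qquad\Delta=\sup_u|\nu_u-Q|_n .
\]
Since $S_t-\hat S_t=S_t(1-W_t)$, identity \eqref{duh} gives
\begin{align*}
\bar\eta\,\bigl(\hat F_{T^*}(t)-F_{T^*}(t)\bigr)
={}&(Q_n-Q)\bigl(1-S_t-F_{T^*}(t)\bigr)+\sum_i\int_0^t(\beta_uS_t)(X_i)\dd M_i(u)\\
&-\int_0^t\ip{k_{S_t\cdot\nu_u}}{A_u\lambda_u}\dd u\\
={}&\mathrm{I}(t)+\mathrm{II}(t)-\mathrm{III}(t).
\end{align*}
The term $\mathrm I(t)$ is the contribution of the first summand of $\psi_n$ to $\sum_i\eta_i\psi_n(t,Z_i)$.

\emph{Step 2: finite-sample bounds.} The variance formula for an i.i.d.\ average gives
\begin{equation}\label{Qn}
\E\|k_{Q_n-Q}\|^2\le\frac{2\kappa^2}n,\qquad\E|Q_n-Q|_n^2\le\frac2n\sup_JK_n(x,x).
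\end{equation}
Recall that $1/n\le cr_n^2$. By \eqref{S}, $\E\sup_t|\mathrm I(t)|\le cr_n$.

For any finite signed measure $\nu$, \eqref{ASA} gives
\[
\sum_iR_i(u)|a_i(u)\cdot\nu|_n^2=\iint\ip{k_x}{A_u\Sigma_uA_uk_y}\,K_n(x,y)\,\nu(\mathrm dx)\nu(\mathrm dy).
\]
In the positive semidefinite order, the first kernel in the integrand is dominated by $K$ and by $\Xi K_n$. By Schur's product theorem and Lemma~\ref{L1}, the display is at most $q|\nu|_n^2$. We may take $q=c$ in general, and $q=c\wedge(\Xi e_n)$ under SP. Lemma~\ref{L3}, applied to the signed measures with the seminorm $|\cdot|_n$ and to $\nu=Q_n$, yields
\begin{equation}\label{Delta}
\E\Delta^2\le c\,\E\bigl[(q+b^2)|Q_n|_n^2\bigr]+2\E|Q_n-Q|_n^2\le c\,r_n^2\,\E(q+b^2)+c\,\E|Q_n-Q|_n^2 .
\end{equation}
In particular $\E\Delta^2\le cr_n^2$.

For $\|f\|\le1$, inequality \eqref{ASA} and Lemmas~\ref{L1} and~\ref{L2} give
\[
\ip{\beta_uf}{\Sigma_u\beta_uf}\le\|A_u^{1/2}k_{f\cdot\nu_u}\|^2\le\Xi\,|f\cdot\nu_u|_n^2\le c\,\Xi\,(r_n+\Delta)^2 .
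\]
Lemma~\ref{L4} and the Cauchy--Schwarz inequality therefore show that
\begin{equation}\label{IIandIII}
\E\sup_t|\mathrm{II}(t)|\le c\,\E\bigl[\Xi^{1/2}(r_n+\Delta)\bigr]\le cr_n,\qquad\sup_t|\mathrm{III}(t)|\le c\,\Xi^{1/2}(r_n+\Delta)\,b .
\end{equation}
Since $b\le L$, and $\bar\eta=1$ for unit weights, part (i) follows.

\emph{Step 3: linearization.} Assume SP. Then $r_n^2\le\sup_JK_n(x,x)\le e_n\to0$. Also $b\le\Xi^{1/2}\int_0^\zeta\|B^{1/2}\lambda_u\|\dd u$, and this integral tends to zero by dominated convergence. Hence $\E(q+b^2)\to0$, at a speed that does not involve the policy. By \eqref{Qn}--\eqref{IIandIII},
\[
\E\Delta^2=o(r_n^2),\qquad\sup_t|\mathrm{III}(t)|=o_p(r_n).
\]
The resolvent identity gives
\[
(\beta_u-\gamma_u)f=A_uk_{f\cdot(\nu_u-Q)}+A_u(n\Gamma_{P_u}-\Sigma_u)\gamma_uf .
\]
Thus, for $\|f\|\le1$,
\[
\ip{(\beta_u-\gamma_u)f}{\Sigma_u(\beta_u-\gamma_u)f}\le c\,\Xi\,\Bigl\{\Delta^2+\bigl\|B^{1/2}(\Sigma_u-n\Gamma_{P_u})\gamma_uf\bigr\|^2\Bigr\}.
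\]
The last vector is a centered i.i.d.\ sum. By \eqref{gam}, its mean squared norm is at most
\[
n\,\E\bigl[R_1(u)^2(\gamma_uf)(X_1)^2K_n(X_1,X_1)\bigr]\le2e_n\,nP_u\bigl((\gamma_uf)^2\bigr)\le c\,e_nr_n^2 .
\]
Lemma~\ref{L4}, applied to $\beta_u-\gamma_u$, now gives
\[
\E\sup_t\Bigl|\mathrm{II}(t)-\sum_i\int_0^t(\gamma_uS_t)(X_i)\dd M_i(u)\Bigr|\le c\,(\E\Xi)^{1/2}\bigl(\E\Delta^2+e_nr_n^2\bigr)^{1/2}=o(r_n).
\]
This proves the expansion for $\bar\eta(\hat F_{T^*}-F_{T^*})$. That process is $O_p(r_n)$ by Step 2, and $\bar\eta\to1$ in probability, so the factor $\bar\eta$ can be removed.

\emph{Step 4: removal of D2 when $s>d$.} Run the analysis of II and III with $Q$ in place of $Q_n$, and with the $X_i^*$ left out of the filtration. This uses only I1 for the martingale property, and it gives the same bounds and expansion for $Q(S_t-\hat S_t)$. The term I is unchanged. It remains to show that
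\begin{equation}\label{cross}
\sup_t|(Q_n-Q)(S_t-\hat S_t)|=o_p(n^{-1/2}).
\end{equation}
Choose $s'\in(d/2,s-d/2)$, and let $\Hs'$, with norm $\|\cdot\|'$, be the restriction of $H^{s'}(\R^d)$ to $J$. Multiplication is continuous on $\Hs'$ by Lemma~\ref{L1}. The inclusion $\iota:\Hs\to\Hs'$ is Hilbert--Schmidt. Indeed, it factors through the inclusion of the periodic spaces, whose squared singular values $(1+|j|^2)^{s'-s}$, $j\in\mathbb Z^d$, are summable. For $f\in\Hs'$,
\[
\sum_iR_i(u)\|a_i(u)f\|'^2\le c\tr(\iota A_u\Sigma_uA_u\iota^*)\|f\|'^2\le q'\|f\|'^2,\qquad q'=c\,\bigl\{\tr(\iota\iota^*)\wedge\Xi\tr(\iota B\iota^*)\bigr\}.
\]
Since $B\to0$ strongly, $\tr(\iota B\iota^*)\to0$. Lemma~\ref{L3} on $\Hs'$, with $\nu=1$, gives $\sup_t\|W_t-1\|'=o_p(1)$, and hence $\sup_t\|S_t-\hat S_t\|'=o_p(1)$. As in \eqref{Qn}, the norm of $Q_n-Q$ in the dual of $\Hs'$ is $O_p(n^{-1/2})$. This proves \eqref{cross}.\qed

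\subsection{Proof of Theorem~\ref{T1}}
(\textit{i}) By Propositions~\ref{P1} and~\ref{P2}, $\mathbb F_n=\sum_i\Psi_n(\cdot,Z_i)+o_p(1)$ uniformly in time. The total variation of $M$ is at most $1+\kappa L$, and $\xi$ is bounded. Therefore \eqref{gam} gives
\begin{equation}\label{env}
\sup_t|\Psi_n(t,Z)|\le c\,(e_n^{1/2}+n^{-1/2})\to0 .
\end{equation}
Let $\varrho(t)=t+F_T(t)+\int_0^t\ell$, which is continuous and strictly increasing. We claim that
\begin{equation}\label{osc}
n\,\E\sup_{t,t'\in[t_0,t_1]}|\Psi_n(t,Z)-\Psi_n(t',Z)|^2\le c\,\bigl(\varrho(t_1)-\varrho(t_0)\bigr).
\end{equation}
The oscillation of $\xi$ on $[t_0,t_1]$ is at most $c\{\Ind{t_0<T\le t_1}+F_T(t_1)-F_T(t_0)\}$. That of the first summand of $\psi_n$ is at most $cn^{-1}\int_{t_0}^{t_1}\ell$. Both contributions satisfy \eqref{osc}. By \eqref{S}, the oscillation of the second summand of $\psi_n$ is at most $\int_0^\zeta h_u(X)\,|\mathrm dM(u)|$, where
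\[
h_u=\Ind{t_0<u\le t_1}\Bigl\{|\gamma_u1|+\int_0^\zeta|\gamma_u(S_v\lambda_v)|\dd v\Bigr\}+\int_{t_0}^{t_1}|\gamma_u(S_v\lambda_v)|\dd v .
\]
The counting process has at most one jump, and its compensator has mass at most $\kappa L$. Hence
\[
\E\Bigl(\int_0^\zeta h_u(X)\,|\mathrm dM(u)|\Bigr)^2\le c\int_0^\zeta\ell(u)P_u(h_u^2)\dd u\le\frac{cr_n^2}{n}\int_{t_0}^{t_1}\ell ,
\]
by Minkowski's inequality and \eqref{gam}. This proves \eqref{osc}.

We use the bracketing theorem for triangular arrays (van der Vaart and Wellner, 1996, Theorem 2.11.9). It states that a sum of independent centered processes on a totally bounded index set is asymptotically tight under three conditions:
\begin{enumerate}[label=(\alph*),nosep]
\item the suprema $D_{ni}$ of the absolute summands satisfy $\sum_i\E[D_{ni}\Ind{D_{ni}>a}]\to0$ for all $a>0$;
\item the summed second moments of the increments are asymptotically equicontinuous;
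\item for each $a>0$, the index set splits into $N(a)$ pieces on which the summed second moments of the oscillations are at most $a^2$, with $\int_0^1\sqrt{\log N(a)}\dd a<\infty$.
\end{enumerate}
Condition (a) follows from \eqref{env}. Conditions (b) and (c) follow from \eqref{osc}, with $N(a)\le1+c/a^2$.

Since $\Psi_n(0,Z)=0$, inequality \eqref{osc} also shows that the covariance functions are bounded and equicontinuous, and that $\E|\mathbb G_n(t)-\mathbb G_n(t')|^4\le c|\varrho(t)-\varrho(t')|^2$. Kolmogorov's criterion gives continuity and tightness of the $\mathbb G_n$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which the covariance functions converge. Along it, \eqref{env} and the Lindeberg theorem show that $\mathbb F_n$ and $\mathbb G_n$ converge weakly to the same continuous Gaussian process. Thus $d_{\mathrm{BL}}(\mathbb F_n,\mathbb G_n)\to0$.

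(\textit{ii}) Under D2 the two summands of $\psi_n$ are uncorrelated, so
\begin{equation}\label{var}
n\,\E\psi_n(t,Z)^2\ge\int_0^t\bigl(\min_J\lambda_u\bigr)\,nP_u\bigl((\gamma_uS_t)^2\bigr)\dd u .
\end{equation}
Let $\phi(n)=\ip{k_{S_t\cdot Q}}{(I+n\Gamma_{P_u})^{-1}k_{S_t\cdot Q}}$. For a regular design, $c^{-1}\mu\le P_u\le c\mu$. Lemma~\ref{L1}(i), applied to $S_t$ and $1/S_t$, then gives $\phi(n)\asymp|S_t\cdot Q|_n^2\asymp r_n^2$, uniformly in $(n,u,t,Q)$. By Proposition~\ref{P3}, there is a fixed integer $p$ with $\phi(pn)\le\phi(n)/2$. Apply the spectral theorem to $n\Gamma_{P_u}$ and the inequality
\[
\frac1{1+y}-\frac1{1+py}\le\frac{p\,y}{(1+y)^2},\qquad y\ge0 .
\]
This gives $nP_u((\gamma_uS_t)^2)\ge\{\phi(n)-\phi(pn)\}/p\ge c\,r_n^2$. Substitute this in \eqref{var}.

(\textit{iii}) The assumption says that $\mathrm dQ/\mathrm d\mu\in L^2(\mu)$. By \eqref{limit}, $\sqrt n\,r_n$ has a finite positive limit. Since $P_u\ge e^{-\kappa L}\mu$, the functions
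\[
h_{u,t}=S_t\frac{\mathrm dQ}{\mathrm dP_u}=\frac{S_t\,w}{\Prob(Y\ge u|X=\cdot)}
\]
have uniformly bounded norms in $L^2(P_u)$. Let $\iota_u:\Hs\to L^2(P_u)$ be the natural map. Then $\Gamma_{P_u}=\iota_u^*\iota_u$ and $k_{S_t\cdot Q}=\iota_u^*h_{u,t}$, so
\[
n\,\iota_u\gamma_uS_t=n\iota_u\iota_u^*(I+n\iota_u\iota_u^*)^{-1}h_{u,t}.
\]
The range of $\iota_u$ is dense, so the contractions on the right converge strongly to the identity. The martingale isometry and dominated convergence give
\[
\E\bigl(n\psi_n(t,Z)-\psi(t,Z)\bigr)^2\le\kappa\int_0^t\ell(u)\,P_u\bigl((n\gamma_uS_t-h_{u,t})^2\bigr)\dd u\to0 .
\]
The covariance functions in (i) therefore converge, and rescaling the first coordinate by $\sqrt n\,r_n$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{T2}}
The upper bound is Proposition~\ref{P2}(i). For the lower bound, let $f=Bk_Q/r_n$, which attains the supremum in \eqref{rate}. Then $\|f\|\le1$, $|f|\le\kappa$ and $\mu(f^2)\le1/n$. For a constant $a\in(0,1/3]$, put
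\[
\pi_\pm=a\Bigl(1\pm\frac f{2\kappa}\Bigr)\in\Bigl[\frac a2,\frac12\Bigr],\qquad\Lambda_\pm=-\log(1-\pi_\pm).
\]
By Lemma~\ref{L1}(i) and the power series of the logarithm, $\|\Lambda_\pm\|\le ca$ for small $a$. Fix $a$, depending only on $(J,s,K,L)$, so that $\|\Lambda_\pm\|\le L$ and $a\le\kappa^2/32$.

As $h\downarrow0$, $\E[f(X)^2\Ind{C>\zeta-h}]$ decreases to $\mu(f^2)$. Choose $h\in(0,\zeta]$ so that it is at most $2/n$. On $J$, let the hazard be $0$ before $\zeta-h$, $\Lambda_\pm/h$ on $(\zeta-h,\zeta]$, and $1$ after $\zeta$. Outside $J$, let it be $1$. Generate $T$ by the quantile transform of a uniform $\varepsilon$ independent of $(X,X^*,C)$. Both models belong to $\mathcal P_L$, and their values of $F_{T^*}(\zeta)=Q(\pi_\pm)$ differ by $ar_n/\kappa$.

Given $(X,X^*,C)$, the Kullback--Leibler divergence between the two laws of $(Y,\delta)$ is
\[
\int_0^CS_u^+(X)\Bigl\{\lambda_u^+\log\frac{\lambda_u^+}{\lambda_u^-}-\lambda_u^++\lambda_u^-\Bigr\}(X)\dd u ,
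\]
where the integrand is zero wherever the hazards agree. Use $x\log(x/y)-x+y\le(x-y)^2/y$, together with $|\Lambda_+-\Lambda_-|\le2a|f|/\kappa$ and $\Lambda_-\ge a/2$. The divergence between the two sample laws is then at most
\[
n\,\frac{8a}{\kappa^2}\,\E\bigl[f(X)^2\Ind{C>\zeta-h}\bigr]\le\frac{16a}{\kappa^2}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $ar_n/(2\kappa)$, and we may take $c_1=a/(4\kappa)$.\qed

\subsection{Proof of Corollary~\ref{C1}}
We have $r_n\to0$, $F_{T^*}(\zeta)\le1-e^{-\kappa L}$ and $F_T(\zeta)<1$, and $(\sqrt n\,r_n)^{-1}$ is bounded. The functions $F_{T^*}$ are equicontinuous by \eqref{S}. It therefore suffices to work along a subsequence on which $F_{T^*}$, $(\sqrt n\,r_n)^{-1}$ and the covariance function of $\mathbb G_n$ all converge. Along it, $\mathbb G_n^\theta\Rightarrow\mathbb G^\theta$ for a continuous centered Gaussian process $\mathbb G^\theta$.

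Take two independent sets of bootstrap weights, $\eta_i$ and $\eta_i'$. The multipliers $1$, $\eta_i-1$ and $\eta_i'-1$ are orthonormal and have absolute value one. By the proof of Theorem~\ref{T1}(i), the three corresponding weighted sums of $\Psi_n(\cdot,Z_i)$ converge jointly to independent copies of one Gaussian process. Propositions~\ref{P1} and~\ref{P2} and a Taylor expansion of $g$ then show that
\[
r_n^{-1}\bigl(\hat\theta-\theta,\ \hat\theta^b-\hat\theta,\ \hat\theta^{b\prime}-\hat\theta\bigr)
\]
converges weakly to three independent copies of $\mathbb G^\theta$. This proves the first claim.

Under the variance condition, $\mathbb G^\theta$ is not identically zero. The distribution function $\Phi$ of its uniform norm is then continuous (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). We finish with the two-copy argument described by B\"ucher and Kojadinovic (2019). Let $\Phi_n$ be the conditional distribution function of $\sup_t|\hat\theta^b-\hat\theta|/r_n$. The joint convergence gives $\E\Phi_n(y)\to\Phi(y)$ and $\E\Phi_n(y)^2\to\Phi(y)^2$. By monotonicity, $\sup_y|\Phi_n(y)-\Phi(y)|\to0$ in probability. With $U_n=\sup_t|\hat\theta-\theta|/r_n$,
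\[
\{\Phi_n(U_n)<1-\alpha\}\subset\{r_nU_n\le\hat c_\alpha\}\subset\{\Phi_n(U_n-)\le1-\alpha\}.
\]
Since $\Phi(U_n)$ is asymptotically uniform, both outer events have probability tending to $1-\alpha$.\qed

\subsection{Proof of Proposition~\ref{P3}}
For a regular design, $\mu$ is comparable to Lebesgue measure on $J$. Write $\sigma_l=\sum_{E\in\mathcal C_l}Q(E)^2$, and let $|f|_{s,E}$ be the Sobolev--Slobodeckij seminorm of order $s$ on $E$. Rescaling the Sobolev inequality on $J$ gives
\[
\sup_Ef^2\le c\,l^d\bigl(\|f\|_{L^2(E)}^2+l^{-2s}|f|_{s,E}^2\bigr),\qquad E\in\mathcal C_l .
\]
Also $\sum_E|f|_{s,E}^2\le c\|f\|^2$. By the Cauchy--Schwarz inequality,
\[
Q(f)^2\le\sigma_l\sum_E\sup_Ef^2\le c\,\sigma_l\,l^d\bigl(\mu(f^2)+l^{-2s}\|f\|^2\bigr).
\]
Hence $r_n^2\le c\,\sigma_ll^d/n$ whenever $l^{2s}\ge n$. The choice $l=m$ gives the upper bound.

For the lower bound, let $x_E$ be the center of $E\in\mathcal C_m$. Fix a smooth, compactly supported $\chi\ge0$ that is at least one on the centered translate of $J$. Put $f(x)=\sum_EQ(E)\chi(m(x-x_E))$, so that $Q(f)\ge\sigma_m$. The summands have bounded overlap, which gives $\|f\|_{H^j(\R^d)}^2\le c\,m^{2j-d}\sigma_m$ for $j=0$ and $j=\lceil s\rceil$. Interpolation gives the same bound for $j=s$. Therefore $\|f\|^2+n\mu(f^2)\le c\,nm^{-d}\sigma_m$, and $r_n^2\ge c\,\sigma_mm^d/n$.

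Finally, take $l=m\lceil p^{1/(2s)}\rceil$. Then $l^{2s}\ge pn$, and $\sigma_l\le\sigma_m$ because $\mathcal C_l$ refines $\mathcal C_m$. Thus $r_{pn}^2\le c\,\sigma_ml^d/(pn)\le c\,p^{d/(2s)-1}r_n^2$.\qed

\subsection{Lemmas}
Write $K'\preceq K''$ if $K''-K'$ is a positive semidefinite kernel. Products of kernels are pointwise. By Schur's theorem, multiplication by a positive semidefinite kernel preserves $\preceq$. We use three facts from Aronszajn (1950, Sections 6--8) about the space $\Hs(K')$ of a kernel $K'$.
\begin{itemize}[nosep]
\item $K'\preceq aK''$ if and only if every $f$ in the unit ball of $\Hs(K')$ has squared norm at most $a$ in $\Hs(K'')$.
\item The squared norm of $f'+f''$ in $\Hs(K'+K'')$ is at most $\|f'\|_{K'}^2+\|f''\|_{K''}^2$.
\item Every $f$ in the unit ball of $\Hs(K'K'')$ has the form $\sum_lg_lf_l$, where $(g_l)$ is an orthonormal basis of $\Hs(K')$ and $\sum_l\|f_l\|_{K''}^2\le1$.
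\end{itemize}
After rescaling, $J\subset(0,2\pi)^d$. Multiplication by a smooth cutoff shows that $\Hs$ is, with an equivalent norm, the restriction to $J$ of the periodic Sobolev space with kernel
\[
K^{(0)}(x,y)=\sum_{j\in\mathbb Z^d}w_je^{\mathrm ij\cdot(x-y)},\qquad w_j=(1+|j|^2)^{-s}.
\]

\begin{Lem}\label{L1}
Suppose that K holds.
\begin{enumerate}[label=(\roman*)]
\item With $c$ independent of $n$ and $\mu$, we have $K^2\preceq cK$ and $KK_n\preceq cK_n$. Consequently, $\|fg\|\le c\|f\|\|g\|$ and $|f\cdot\nu|_n\le c\|f\|\,|\nu|_n$.
\item If $\mu$ is fixed and has support $J$, there are numbers $e_n\to0$ with $\sup_JK_n(x,x)\le e_n$ and $K_n^2\preceq e_nK_n$.
\end{enumerate}
\end{Lem}
\begin{proof}
Passing to an equivalent norm changes $K$ and $K_n$ only by constant factors in the order $\preceq$. We may therefore take $K=K^{(0)}$ on $J$. Let $K^{(m)}$ be the part of the series with $|j|\ge m$. If $j+j'=l$, then one of $|j|,|j'|$ is at least $|l|/2$. Hence
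\[
\sum_{j+j'=l,\ |j|,|j'|\ge m}w_jw_{j'}\le\vartheta_mw_l,\qquad\vartheta_m=2\cdot4^s\sum_{|j|\ge m}w_j .
\]
Thus $(K^{(m)})^2\preceq\vartheta_mK$. Since $s>d/2$, we have $\vartheta_0<\infty$ and $\vartheta_m\to0$.

We next show that, for any continuous positive semidefinite kernel $K'$ on $J$,
\begin{equation}\label{transfer}
K'K_n\preceq aK\ \text{ and }\ \sup_JK'(x,x)\le a'\quad\Longrightarrow\quad K'K_n\preceq(a+a')K_n .
\end{equation}
Let $f=\sum_lg_lf_l$ be in the unit ball of $\Hs(K'K_n)$. The first hypothesis gives $\|f\|^2\le a$. Also $f(x)^2\le K'(x,x)\sum_lf_l(x)^2$, so $n\mu(f^2)\le a'\sum_ln\mu(f_l^2)\le a'$. Adding the two bounds proves \eqref{transfer}.

(\textit{i}) Since $KK_n\preceq K^2\preceq\vartheta_0K$, implication \eqref{transfer} gives $KK_n\preceq(\vartheta_0+\kappa^2)K_n$. The two consequences follow from $f(x)f(y)\preceq\|f\|^2K(x,y)$.

(\textit{ii}) The contractions $B^{1/2}$ tend to zero strongly, and hence uniformly on the compact set $\{k_x:x\in J\}$. So $\sup_JK_n(x,x)\to0$.

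Fix $m$ and $a\in(0,1)$. Let $\mathcal E$ be the isometric minimum-norm extension from $\Hs$ to the periodic space, and let $\Pi$ be the projection on frequencies $|j|<m$. As $\Pi\mathcal E$ has finite rank, $\|\Pi\mathcal EB^{1/2}\|_{\mathrm{op}}\le a$ for large $n$.

The unit ball of $\Hs(K_n)$ is the image under $B^{1/2}$ of the unit ball of $\Hs$. Each $f$ in it is the restriction of $\Pi\mathcal Ef+(I-\Pi)\mathcal Ef$. The first term has norm at most one in $\Hs(a^2K)$, and the second has norm at most one in $\Hs(K^{(m)})$. Therefore $K_n\preceq2(a^2K+K^{(m)})$, and
\[
K_n^2\preceq4\bigl(a^2K+K^{(m)}\bigr)^2\preceq4\,(3a^2\vartheta_0+\vartheta_m)\,K
\]
for large $n$. Since $a$ and $m$ are arbitrary, $K_n^2\preceq o(1)K$. Apply \eqref{transfer} with $K'=K_n$.
\end{proof}

The remaining lemmas assume D1, I1, I2, K and SM, and they allow either type of weights.

\begin{Lem}\label{L2}
There is a random variable $\Xi\ge1$, not depending on the $X_i^*$, such that $A_u\le\Xi B$ for all $u\le\zeta$ and $\E\Xi\le c$. The constant depends only on $(J,s,K,L)$.
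\end{Lem}
\begin{proof}
Fix $s'\in(d/2,s)$ and put $\kappa_1^2=\sum_j(1+|j|^2)^{-s'}$. Let $z(x)$ be the vector of real trigonometric basis functions with frequencies $|j|\le m$, normalized in the periodic space of order $s'$. Then $|z(x)|^2\le\kappa_1^2$. The polynomial $f=y^\top z$ has squared periodic norm of order $s$ equal to $y^\top Dy$, where $D=\mathrm{diag}\{(1+|j|^2)^{s-s'}\}\ge I$. Moreover, $\tr e^{-D}\le c$ uniformly in $m$.

The i.i.d.\ matrices $V_i=R_i(\zeta)z(X_i)z(X_i)^\top/(2\kappa_1^2)$ satisfy $0\le V_i\le I$. Hence $e^{-V_i}\le I-V_i/2$, and $\log\E e^{-V_i}\le-\E V_1/2$. For a fixed symmetric matrix $G$ and a random symmetric matrix $V$, Lieb's theorem gives
\[
\E\tr e^{G+V}\le\tr e^{G+\log\E e^V}
\]
(Tropp, 2012, Corollary 3.3). Applying this $n$ times, and using monotonicity of the trace exponential, yields
\[
\E\tr\exp\Bigl(\frac n2\E V_1-\sum_iV_i-D\Bigr)\le\tr e^{-D}\le c .
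\]
Let $\Theta_m$ be the positive part of the largest eigenvalue of the matrix in the exponent. Then $\E\Theta_m\le c$, and for $f=y^\top z$,
\[
\frac n2P_\zeta(f^2)-\sum_iR_i(\zeta)f(X_i)^2\le2\kappa_1^2(1+\Theta_m)\,y^\top Dy .
\]
The supremum of the left side over $y^\top Dy\le1$ is nonnegative and increases with $m$. Monotone convergence, density of the trigonometric polynomials and equivalence of norms give $\E\Theta\le c$, where
\[
\Theta=\sup_{\|f\|\le1}\Bigl\{\frac n2P_\zeta(f^2)-\ip f{\Sigma_\zeta f}\Bigr\}.
\]
Since $\mu\le e^{\kappa L}P_\zeta$ and $\Sigma_\zeta\le\Sigma_u$, we have $I+n\Gamma_\mu\le\Xi\,(I+\Sigma_u)$ with $\Xi=1+2e^{\kappa L}(1+\Theta)$. Inversion reverses the order.
\end{proof}

\begin{Lem}\label{L3}
Let $\mathcal V$ be a vector space of functions or signed measures on $J$, closed under multiplication by $\Hs$, with a Hilbertian seminorm satisfying $|f\nu|\le c\|f\|\,|\nu|$. Suppose that a random variable $q\le c$ satisfies
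\[
\sum_iR_i(u)|a_i(u)\nu|^2\le q\,|\nu|^2\qquad\text{for all }u\le\zeta,\ \nu\in\mathcal V .
\]
Then, for every $\mathcal F_0$-measurable $\nu$ with bounded seminorm,
\[
\E\sup_t|(W_t-1)\nu|^2\le c\,\E\bigl[(q+b^2)|\nu|^2\bigr].
\]
\end{Lem}
\begin{proof}
Put $U_t=(W_t-1)\nu$ and $G(t)=\E\sup_{v\le t}|U_v|^2$. This is finite, because $\hat S_t$ is a product of at most $n$ factors that are bounded in $\Hs$. By \eqref{duh}, in the Hilbert space completion of $\mathcal V$,
\[
U_t=-\sum_i\int_0^ta_i(u)(U_{u-}+\nu)\dd M_i(u)+\int_0^t(A_u\lambda_u)(U_{u-}+\nu)\dd u .
\]
By Doob's inequality and \eqref{qv}, the expected squared supremum of the first term up to time $t$ is at most
\[
8\kappa\,\E\int_0^t\ell(u)\,q\,|U_{u-}+\nu|^2\dd u\le c\int_0^t\ell(u)G(u)\dd u+c\,\E\bigl[q|\nu|^2\bigr].
\]
Here $q$ only bounds the predictable variation and need not be adapted. Since $\|A_u\lambda_u\|\le\|A_u^{1/2}\lambda_u\|\le\ell(u)$, the second term has seminorm at most $c\int_0^t\ell(u)|U_{u-}|\dd u+c\,b|\nu|$. The Cauchy--Schwarz inequality now gives
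\[
G(t)\le c\,\E\bigl[(q+b^2)|\nu|^2\bigr]+c\int_0^t\ell(u)G(u)\dd u ,
\]
and Gronwall's inequality completes the proof.
\end{proof}

\begin{Lem}\label{L4}
Let $(\beta_u)_{u\le\zeta}$ be a bounded predictable process of linear operators on $\Hs$. Then
\[
\E\sup_t\Bigl|\sum_i\int_0^t(\beta_uS_t)(X_i)\dd M_i(u)\Bigr|\le c\sup_{\|f\|\le1}\E\Bigl(\int_0^\zeta\ell(u)\ip{\beta_uf}{\Sigma_u\beta_uf}\dd u\Bigr)^{1/2}.
\]
\end{Lem}
\begin{proof}
For fixed $f$, the process $U_t(f)=\sum_i\int_0^t(\beta_uf)(X_i)\dd M_i(u)$ is a martingale. By \eqref{qv}, its predictable variation is continuous and at most $2\kappa\int_0^\zeta\ell(u)\ip{\beta_uf}{\Sigma_u\beta_uf}\dd u$. Lenglart's inequality gives $\E\sup_t|U_t(f)|\le3\,\E\langle U(f)\rangle_\zeta^{1/2}$ (Revuz and Yor, 1999, Proposition IV.4.7). By \eqref{S} and linearity in $f$,
\[
\sup_t|U_t(S_t)|\le\sup_t|U_t(1)|+\int_0^\zeta\sup_t|U_t(S_v\lambda_v)|\dd v .
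\]
Take expectations and use $\|1\|+\int_0^\zeta\|S_v\lambda_v\|\dd v\le c$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aalen, O. (1980): ``A Model for Nonparametric Regression Analysis of Counting Processes,'' \emph{Lecture Notes in Statistics}, 2, 1--25.
\item Aronszajn, N. (1950): ``Theory of Reproducing Kernels,'' \emph{Transactions of the American Mathematical Society}, 68, 337--404.
\item Beran, R. (1981): ``Nonparametric Regression with Randomly Censored Survival Data,'' Technical report, University of California, Berkeley.
\item B\"ucher, A., and I. Kojadinovic (2019): ``A Note on Conditional versus Joint Unconditional Weak Convergence in Bootstrap Consistency Results,'' \emph{Journal of Theoretical Probability}, 32, 1145--1165.
\item Chen, X., and W. Y. Gao (2026): ``Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals,'' arXiv:2507.12673.
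\item Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013): ``Inference on Counterfactual Distributions,'' \emph{Econometrica}, 81, 2205--2268.
\item Das, S., and D. Giannakis (2019): ``On Harmonic Hilbert Spaces on Compact Abelian Groups,'' arXiv:1912.11664.
\item Davydov, Yu. A., M. A. Lifshits, and N. V. Smorodina (1998): \emph{Local Properties of Distributions of Stochastic Functionals}, American Mathematical Society.
\item Giannakis, D., and M. Montgomery (2024): ``An Algebra Structure for Reproducing Kernel Hilbert Spaces,'' arXiv:2401.01295.
\item Gill, R. D., and S. Johansen (1990): ``A Survey of Product-Integration with a View toward Application in Survival Analysis,'' \emph{Annals of Statistics}, 18, 1501--1555.
\item Hirshberg, D. A., A. Maleki, and J. R. Zubizarreta (2019): ``Minimax Linear Estimation of the Retargeted Mean,'' arXiv:1901.10296.
\item Kaplan, E. L., and P. Meier (1958): ``Nonparametric Estimation from Incomplete Observations,'' \emph{Journal of the American Statistical Association}, 53, 457--481.
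\item Lo, S.-H., and K. Singh (1986): ``The Product-Limit Estimator and the Bootstrap: Some Asymptotic Representations,'' \emph{Probability Theory and Related Fields}, 71, 455--465.
\item Martin, A., I. D\'iaz, and M. Santacatterina (2026): ``Efficient Transport and Generalization of Survival Treatment Effects,'' arXiv:2609.18764.
\item Morenz, E. R., C. J. Wolock, and M. Carone (2024): ``Debiased Machine Learning for Counterfactual Survival Functionals Based on Left-Truncated Right-Censored Data,'' arXiv:2411.09017.
\item Mou, W., P. Ding, M. J. Wainwright, and P. L. Bartlett (2023): ``Kernel-Based Off-Policy Estimation without Overlap: Instance Optimality beyond Semiparametric Efficiency,'' arXiv:2301.06240.
\item Pham, K., D. A. Hirshberg, P.-M. Huynh-Pham, M. Santacatterina, S.-N. Lim, and R. Zabih (2023): ``A Stable and Efficient Covariate-Balancing Estimator for Causal Survival Effects,'' arXiv:2310.02278.
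\item Revuz, D., and M. Yor (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer.
\item Rothe, C. (2010): ``Nonparametric Estimation of Distributional Policy Effects,'' \emph{Journal of Econometrics}, 155, 56--70.
\item Speckman, P. (1979): ``Minimax Estimates of Linear Functionals in a Hilbert Space,'' manuscript.
\item Su, J.-H. (2019): ``Counterfactual Inference in Duration Models with Random Censoring,'' arXiv:1902.08502.
\item Tropp, J. A. (2012): ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.
\item Tuo, R., and L. Zou (2024): ``Asymptotic Theory for Linear Functionals of Kernel Ridge Regression,'' arXiv:2403.04248.
\item van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\item Westling, T., A. Luedtke, P. B. Gilbert, and M. Carone (2024): ``Inference for Treatment-Specific Survival Curves Using Machine Learning,'' \emph{Journal of the American Statistical Association}, 119; arXiv:2106.06602.
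\end{list}

\end{document}
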